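# Existence of Optimal Gains in Distributed Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper settles when the distributed linear quadratic problem is guaranteed to have a solution. We consider identical stabilizable and detectable agents with $n$ states and $m$ inputs, coupled over a connected undirected graph by one common static gain. The cost is evaluated at a given initial state.

An optimal gain exists for all agents and all initial states if and only if the graph is complete, or $n=1$ and the Laplacian eigenvalues satisfy $\lambda_N\le 2\lambda_2$. On a non-complete graph, it exists for all agents and almost all initial states if and only if $n$ does not exceed an explicit threshold, and it is then almost always unique. For $m\ge2$ the threshold is the smallest multiplicity of a nonzero Laplacian eigenvalue. For $m=1$ it is the same, except that a multiplicity $p$ of an eigenvalue strictly between $\lambda_2$ and $\lambda_N$ counts as $2p+1$. Above the threshold, existence fails on an open set of agents and initial states.

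On every non-complete graph, existence even fails for almost all initial states for suitably weighted single integrators whose dimension exceeds the number of agents. Finally, if there are $r\ge3$ distinct nonzero Laplacian eigenvalues, we exhibit a scalar agent whose optimal gain cannot be expressed by radicals and Riccati equations of order less than $2r$.

**Index Terms:** Distributed control, linear quadratic optimal control, existence of optimal controllers, consensus, multi-agent systems.

## I. Introduction

In this paper, we ask whether the distributed linear quadratic (LQ) optimal control problem has a solution. The problem concerns $N$ copies of a linear system, placed at the nodes of a connected undirected graph. Every agent applies the same gain $K$ to the sum of its state differences with its neighbors. For a given initial state, one seeks the gain that minimizes a quadratic measure of disagreement and input energy, among all gains that lead to consensus.

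Jiao, Trentelman and Camlibel [1], referring to [2], pointed out that such a gain is not known to exist, and that a closed form may be out of reach. For this reason they turned to a suboptimal problem, for which they gave designs based on one Riccati inequality. Here we return to the two questions that motivated their approach.

Existence is known in special cases. For scalar single integrators, the optimal gain was computed in [3] and [4]. In [8], cost functionals are studied for which the unconstrained optimal feedback is itself diffusive. For general agents and graphs, Riccati-based designs were given in [5], [6] and [7], without a claim that they solve the problem above.

On the other hand, there is a classical existence theory for structured static feedback. Levine and Athans [9] averaged the cost over initial states. With a positive definite covariance and positive definite weights, the sublevel sets of the averaged cost are compact, see [10] and [11]. This argument does not cover our problem in general. A given initial state supplies each Laplacian eigenvalue with a covariance whose rank is at most the multiplicity of that eigenvalue. Such a rank deficiency is harmless in the classical LQ problem, where a single gain is optimal for all initial states. We determine exactly when it is harmless in the distributed problem.

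The agents are assumed stabilizable and detectable, with $n$ states and $m$ inputs. Our contributions are as follows.

1. For every non-complete graph and every $m$, we find the largest $n$ for which all agents have an optimal gain for almost all initial states. Up to this order the optimal gain is almost always unique. Beyond it, existence fails on an open set of agents and initial states (Theorem 9).
2. We characterize the graphs and dimensions for which all agents have an optimal gain for all initial states (Theorem 11).
3. For every non-complete graph and every $n>N$, we give a single integrator agent in $\mathbb R^n$ that has an optimal gain for almost no initial state (Theorem 12).
4. For every graph with $r\ge3$ distinct nonzero Laplacian eigenvalues, we give a scalar agent whose optimal gain has no expression by radicals and Riccati equations of order less than $2r$ (Theorem 14).

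The outline is as follows. Section II introduces the notation and the problem. Section III collects results on a single linear system. Section IV contains the results on multi-agent systems. Section V gives an example, and Section VI concludes the paper.

## II. Notation and Problem Formulation

### A. Notation

We write $M^\top$ and $M^*$ for the transpose and the conjugate transpose, $\|M\|$ for the Frobenius norm, and $\mathrm i$ for the imaginary unit. "Almost all" refers to Lebesgue measure.

The graph is undirected and connected, with $N\ge2$ nodes and Laplacian $L$. We fix an orthogonal $U$ with $U^\top LU=\operatorname{diag}(0,\lambda_2,\dots,\lambda_N)$, where $0<\lambda_2\le\dots\le\lambda_N$. The *distinct* nonzero eigenvalues are denoted by $\mu_1<\dots<\mu_r$, and their multiplicities by $p_1,\dots,p_r$. We have $r=1$ if and only if $L$ is a multiple of $I-\frac1N\mathbf 1\mathbf 1^\top$, that is, if and only if the graph is complete.

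### B. Problem Formulation

As in [1], we consider the network, control law and cost
$$\dot x=(I_N\otimes A)x+(I_N\otimes B)u,\qquad x(0)=x_0,\qquad u=(L\otimes K)x,$$
$$J(K)=\int_0^\infty x^\top(L\otimes Q)x+u^\top(I_N\otimes R)u\,dt .$$

**Definition 1.** An *agent of size* $(n,m)$ is a quadruple $(A,B,Q,R)$ with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $Q\ge0$ and $R>0$, such that $(A,B)$ is stabilizable and $(Q^{1/2},A)$ is detectable.

These are the usual assumptions under which the classical LQ problem has a solution.

Put $\bar x_0=(U^\top\otimes I_n)x_0$, with blocks $\bar x_{10},\dots,\bar x_{N0}$. Let $Z_j\in\mathbb R^{n\times p_j}$ have as its columns the vectors $\bar x_{i0}$ with $\lambda_i=\mu_j$. The map $x_0\mapsto Z=(Z_1,\dots,Z_r)$ is linear and onto. Statements about almost all $Z$, or about open sets of $Z$, therefore carry over to $x_0$.

It is recalled in [1] that the network reaches consensus from all initial states if and only if $K$ belongs to
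$$\mathcal S=\{K\mid F_j:=A+\mu_jBK\text{ is Hurwitz for } j=1,\dots,r\},$$
that this open set is nonempty, and that
$$J(K)=\sum_{j=1}^r J_{\mu_j}(K,Z_j). \tag{1}$$
Here
$$J_\mu(K,Z)=\int_0^\infty \operatorname{tr}\,x^\top(\mu Q+\mu^2K^\top RK)x\,dt,\qquad x(t)=e^{(A+\mu BK)t}Z .$$

**Definition 2.** A gain $K$ is *optimal* if $K\in\mathcal S$ and $J(K)=J^*:=\inf_{\mathcal S}J$.

**Problem 1.** Given the graph and $(n,m)$, decide whether every agent of size $(n,m)$ has an optimal gain (a) for almost all $x_0$, and (b) for all $x_0$.

We first examine a single term of (1).

## III. Preliminary Results for Linear Systems

Fix an agent and $\mu>0$, and write $F=A+\mu BK$.

### A. Gains of bounded cost

**Lemma 3.** Let $Z$ be a matrix with $n$ rows.

(i) If $F$ is Hurwitz, then $\mu^2\|R^{1/2}KZ\|^2\le 2\,|\operatorname{tr}F|\,J_\mu(K,Z)$.

(ii) Suppose that $K$ is a limit of stabilizing gains with bounded costs $J_\mu(\cdot,Z)$, and that $F$ is not Hurwitz. Then there exist $\omega\in\mathbb R$ and $\xi\ne0$ with $\xi^*F=\mathrm i\omega\xi^*$ and $\xi^*Z=0$.

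*Proof.* (i) Let $z$ be a column of $Z$. For $\epsilon>0$, let $Y>0$ solve $FY+YF^\top+zz^\top+\epsilon I=0$. Multiplying by $Y^{-1}$ and taking the trace gives $z^\top Y^{-1}z\le2|\operatorname{tr}F|$, that is, $zz^\top\le2|\operatorname{tr}F|\,Y$. Now let $\epsilon\downarrow0$, take the trace against $\mu^2K^\top RK$, and sum over the columns.

(ii) Let $x(t)=e^{Ft}Z$. By Fatou's lemma, $Q^{1/2}x$ and $Kx$ are square integrable. Choose $H$ such that $A+HQ^{1/2}$ is Hurwitz. From
$$\dot x=(A+HQ^{1/2})x-HQ^{1/2}x+\mu BKx$$
we see that $x$ is square integrable. Since $F$ is a limit of Hurwitz matrices and is not Hurwitz, it has an eigenvalue $\mathrm i\omega$. A corresponding left eigenvector satisfies $\xi^*x(t)=e^{\mathrm i\omega t}\xi^*Z$, so $\xi^*Z=0$. ∎

### B. Gains that are optimal along one trajectory

We use the following facts from classical LQ theory [14]. Let $\Pi$ be the stabilizing solution of
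$$A^\top\Pi+\Pi A-\Pi BR^{-1}B^\top\Pi+\mu Q=0,$$
and put $G=-\mu^{-1}R^{-1}B^\top\Pi$. The graph of $\Pi$ is the stable subspace of the associated Hamiltonian matrix. By the implicit function theorem, $\Pi$ and $G$ depend smoothly on the agent. If $F$ is Hurwitz, completing the square gives
$$J_\mu(K,Z)=\operatorname{tr}Z^\top\Pi Z+\int_0^\infty\|\mu R^{1/2}(K-G)e^{Ft}Z\|^2dt. \tag{2}$$

Suppose that $m=1$, $R=1$, and $(A,B)$ is in controller canonical form. Put $e(s)=(1,s,\dots,s^{n-1})^\top$ and
$$a(s)=\det(sI-A),\qquad k(s)=-Ke(s),\qquad q(s)=e(-s)^\top Qe(s).$$
Then $F$ has characteristic polynomial $a+\mu k$, and $e(s)$ is the eigenvector belonging to a root $s$. The characteristic polynomial $a_G$ of $A+\mu BG$ satisfies
$$a_G(s)a_G(-s)=a(s)a(-s)+\mu q(s). \tag{3}$$

**Lemma 4.** Let $Fv=-\sigma v$ with $\sigma>0$ and $v\neq0$. Then $Kv=Gv$ in each of the following cases:

(i) $B=I$ and $Qv=(A^\top-\sigma I)RKv$;

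(ii) the agent is in the canonical form above and $q(\sigma)=a(\sigma)k(-\sigma)$.

*Proof.* (i) Put $y=-\mu RKv$. Then $Av-R^{-1}y=-\sigma v$ and $-\mu Qv-A^\top y=-\sigma y$. Thus $(v,y)$ is a stable eigenvector of the Hamiltonian matrix, so $y=\Pi v$.

(ii) Since $a(-\sigma)=-\mu k(-\sigma)$, the right-hand side of (3) vanishes at $\sigma$. As $a_G$ is Hurwitz, $a_G(-\sigma)=0$. Hence $\mu Ge(-\sigma)=a(-\sigma)=\mu Ke(-\sigma)$. ∎

In the next section, we apply these results to the $r$ terms of (1) simultaneously.

## IV. Existence of Optimal Gains for Linear Multi-Agent Systems

Write $\Pi_j$ and $G_j$ for the matrices of Section III-B with $\mu=\mu_j$. By (2), the centralized optimal cost
$$J_{\rm cen}=\sum_{j=1}^r\operatorname{tr}Z_j^\top\Pi_jZ_j$$
is a lower bound for $J^*$. If the graph is complete, $G_1$ attains this bound for every $x_0$. For a non-complete graph, we define
$$n^*=\begin{cases}\min\{p_1,\dots,p_r\}, & m\ge2,\\[2pt] \min\big(\{p_1,p_r\}\cup\{2p_j+1\mid 1<j<r\}\big), & m=1.\end{cases} \tag{4}$$

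### A. Existence and uniqueness up to the threshold

When all $p_j\ge n$, the existence statement below is the classical compactness argument of [10], [11].

**Lemma 5.** Let $r\ge2$ and $n\le n^*$. Then every agent of size $(n,m)$ has exactly one optimal gain for almost all $x_0$.

*Proof.* Let $\mathcal I=\{j\mid p_j\ge n\}$. This set contains $1$ and $r$, and it contains all indices if $m\ge2$. We may assume that $Z_j$ has rank $n$ for all $j\in\mathcal I$.

*(Existence.)* Lemma 3(i), applied to $Z_1$, gives $\|K\|^2\le C(1+\|K\|)J(K)$ on $\mathcal S$ for some constant $C$. A minimizing sequence therefore has a limit point $K$, and it suffices to show that $K\in\mathcal S$. By Lemma 3(ii), $F_j$ is Hurwitz for $j\in\mathcal I$.

Suppose that $F_j$ is not Hurwitz for some $j\notin\mathcal I$. Then $m=1$, $B\ne0$, $1<j<r$ and $2\le n\le2p_j+1$. The function $\mu\mapsto\det(-A-\mu BK)$ is affine and is positive at $\mu_1$ and $\mu_r$. Hence $F_j$ is nonsingular, and $\omega\ne0$ in Lemma 3(ii).

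The real and imaginary parts of $\xi$ span a plane. This plane is invariant under $F_j^\top$, contains no real eigenvector of $F_j^\top$, and is orthogonal to the columns of $Z_j$. It contains a unit vector $y$ with $y^\top B=0$, for which $F_j^\top y=A^\top y$. Consequently,
$$y^\top B=0,\qquad y\text{ and }A^\top y\text{ are independent},\qquad y^\top Z_j=y^\top AZ_j=0. \tag{5}$$
The pairs $(y,Z_j)$ that satisfy (5) with $\|y\|=1$ form a manifold, possibly empty, of dimension $(n-2)+(n-2)p_j<np_j$. Its projection onto the space of matrices $Z_j$ is a null set. Outside these null sets, $K\in\mathcal S$.

*(Uniqueness.)* On $\mathcal S$ we have $J(K)=\sum_j\operatorname{tr}X_jP_j(K)$, where $X_j=Z_jZ_j^\top$ and
$$F_j^\top P_j+P_jF_j+\mu_jQ+\mu_j^2K^\top RK=0. \tag{6}$$
The set of $Z$ with more than one optimal gain is semialgebraic, hence measurable. By Fubini's theorem we may fix $Z_j$ for $j\notin\mathcal I$.

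As a function of the positive definite matrices $X_j$, $j\in\mathcal I$, the value $J^*$ is an infimum of affine functions. It is therefore concave, and differentiable almost everywhere. The map $Z_j\mapsto X_j$ is a submersion on matrices of rank $n$, so it suffices to consider points of differentiability. At such a point, $(P_j(K))_{j\in\mathcal I}$ is the gradient of $J^*$ for every optimal $K$.

Suppose that $K\ne K'$ are both optimal, and put $D=K'-K$ and $M=(K+K')/2$. For $j\in\mathcal I$ we have $P_j(K)=P_j(K')$. Subtracting the two equations (6) gives
$$D^\top S_j+S_j^\top D=0,\qquad S_j:=B^\top P_j(K)+\mu_jRM. \tag{7}$$

We claim that (7) holds for all $j$. Only the case $m=1$ needs an argument. There $D$ is a nonzero row, so $S_1=S_r=0$. By (6), the pairs $(W,\mu)=(P_j(K)/\mu_j,\mu_j)$ with $j\in\{1,r\}$ then satisfy
$$B^\top W=-RM,\qquad A^\top W+WA+Q=\mu\,(K^\top RM+M^\top RK-K^\top RK).$$
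These equations are affine in $(W,\mu)$, so interpolation gives a symmetric solution $W_j$ for every $\mu_j$. Then $\mu_jW_j$ solves (6). Hence $P_j(K)=\mu_jW_j$ and $S_j=0$, which proves the claim.

Finally, let $Y_j=\int_0^\infty e^{F_jt}X_je^{F_j^\top t}dt$, evaluated at $K$. Stationarity of $K$ reads $\sum_j\mu_j(B^\top P_j+\mu_jRK)Y_j=0$. Together with (7), this gives
$$0=\sum_j\mu_j\operatorname{tr}D^\top S_jY_j=\tfrac12\sum_j\mu_j^2\operatorname{tr}D^\top RDY_j .$$
Since $Y_1>0$, we obtain $D=0$, a contradiction. ∎

### B. An obstruction to existence

To prove that (4) is sharp, we construct gains that reproduce the centralized optimal trajectories but narrowly fail to achieve consensus.

**Definition 6.** Let $\ell\in\{1,\dots,r\}$ and $c\in\{1,2\}$. A *critical family of type $c$ at $\mu_\ell$* consists of agents of order $c+1$ with $Q>0$, gains $K_\tau$, and bases $v_0,\dots,v_c$ of $\mathbb R^{c+1}$, all depending continuously on $\tau\in[0,\tau_0)$. For some fixed distinct indices $j_0=\ell,j_1,\dots,j_c$, we require the following, with $F_j=A+\mu_jBK_\tau$.

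- (C1) Each $v_\alpha$ is an eigenvector of $F_{j_\alpha}$ with a negative eigenvalue, and $K_\tau v_\alpha=G_{j_\alpha}v_\alpha$.
- (C2) For $\tau=0$, the matrix $F_j$ is Hurwitz for all $j\ne\ell$.
- (C3) For $\tau=0$, the other $c$ eigenvalues of $F_\ell$ are $0$ if $c=1$, and $\pm\mathrm i\omega$ with $\omega>0$ if $c=2$. For $\tau>0$ they have positive real part.

**Lemma 7.** Suppose that there is a critical family of type $c$ at $\mu_\ell$ with at most $m$ inputs.

(i) If $n\ge2c$, then some agent of size $(n,m)$ has no optimal gain for some $x_0$.

(ii) If $n\ge c(p_\ell+1)$, then there is a nonempty open set of data $(A,B,Q,R,x_0)$ of size $(n,m)$, with $Q>0$, for which no optimal gain exists.

*Proof.* Put $p=1$ in case (i) and $p=p_\ell$ in case (ii). In both cases $cp\le n-c$.

*Step 1: The reference data.* Enlarge the agents to size $(n,m)$ by replacing $A,Q,R$ with $\operatorname{diag}(A,A')$, $\operatorname{diag}(Q,I)$, $\operatorname{diag}(R,I)$, and by bordering $B$ and $K_\tau$ with zeros. Here $A'$ is diagonal, with distinct negative entries that differ from the eigenvalue of $v_0$ at $\tau=0$. The matrices $G_j$ are then bordered with zeros as well.

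Let $\mathcal T$ be the span of $v_0$ and the new coordinate vectors, and let $z$ be the sum of these $n-c$ vectors. The space $\mathcal T$ is $F_\ell$-invariant, and $K_\tau=G_\ell$ on $\mathcal T$. For small $\tau$, the vector $z$ is cyclic for $F_\ell|_{\mathcal T}$. Put
$$Z_\ell=(z,\;F_\ell^{c}z,\;\dots,\;F_\ell^{c(p-1)}z,\;0,\dots,0),\qquad Z_{j_\alpha}=(v_\alpha,0,\dots,0)\quad(1\le\alpha\le c),$$
and let the other $Z_j$ be zero. We write $d=(A,B,Q,R,Z)$ for general data, and $d_\tau$ for the data just constructed.

By (C1), at $(K_\tau,d_\tau)$ we have
$$(K_\tau-G_j)e^{F_jt}Z_j=0\quad\text{for all } j \text{ and } t. \tag{8}$$
Moreover, the columns of the trajectories $e^{F_jt}Z_j$ together span $\mathbb R^n$.

*Step 2: The cost near $(K_0,d_0)$.* For $(K,d)$ near this point, $F_\ell$ has a simple eigenvalue $s$ near $0$ or $\mathrm i\omega$. Choose smooth left and right eigenvectors $\xi,\rho$ with $\xi^*\rho=1$, real if $c=1$. Put
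$$\delta=-\operatorname{Re}s,\qquad \chi=\xi^*Z_\ell,\qquad g=\mu_\ell R^{1/2}(K-G_\ell)\rho .$$
Locally, $K\in\mathcal S$ if and only if $\delta>0$. Also $g\ne0$ at $(K_0,d_0)$, because $A+\mu_\ell BG_\ell$ is Hurwitz.

Let $x_j=e^{F_jt}Z_j$ for $j\ne\ell$, and let
$$x_\ell=e^{F_\ell t}Z_\ell-c\operatorname{Re}(e^{st}\rho\chi).$$
All $x_j$ decay at a locally uniform exponential rate. With $w_j=\mu_jR^{1/2}(K-G_j)x_j$, they satisfy
$$\dot x_j=(A+\mu_jBG_j)x_j+BR^{-1/2}w_j. \tag{9}$$
Substituting into (2) gives, for $\delta>0$,
$$J=J_{\rm cen}+\Phi+\frac{\|\eta\|^2}{\delta},\qquad \eta:=\sqrt{c/2}\,\|g\|\,\chi, \tag{10}$$
where
$$\Phi=\sum_j\int_0^\infty\|w_j\|^2dt+2c\operatorname{Re}\int_0^\infty e^{st}\operatorname{tr}(w_\ell^\top g\chi)\,dt-\operatorname{Re}\frac{(g^\top g)(\chi\chi^\top)}{s}.$$
The last term of $\Phi$ is to be omitted if $c=1$. We regard $\eta$ as a real vector.

The functions $\Phi$ and $\eta$ are smooth on a full neighborhood of $(K_0,d_0)$, including points where $\delta\le0$. At $(K_\tau,d_\tau)$ the columns of $Z_\ell$ lie in $\mathcal T$, so $\chi=0$, and all $w_j$ vanish by (8). Since $\Phi$ is quadratic in these quantities,
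$$\eta=0,\qquad\Phi=0,\qquad\nabla_K\Phi=0\qquad\text{at }(K_\tau,d_\tau). \tag{11}$$

*Step 3: Nondegeneracy.* Let a prime denote the derivative with respect to $K$ in a direction $H$, at $(K_0,d_0)$. Write $Z_\ell=(sI-F_\ell)W$, with the columns of $W$ in the complexification of $\mathcal T$. Differentiating $\xi^*(sI-F_\ell)=0$ and using $\xi^*W=0$ gives
$$s'=\mu_\ell\,\xi^*BH\rho,\qquad\chi'=\mu_\ell\,\xi^*BHW .$$
Stabilizability implies $\xi^*B\ne0$.

If $c=1$, then $\rho$ and the first $p$ columns of $W$ are independent. If $c=2$, then
$$W=-(\omega^2I+F_\ell^2)^{-1}(\mathrm i\omega I+F_\ell)Z_\ell,$$
with the inverse taken on $\mathcal T$. Since $z,F_\ell z,\dots,F_\ell^{2p-1}z$ are independent, so are the real and imaginary parts of $\rho$ and of the first $p$ columns of $W$. In both cases, the map sending $K$ to $\delta$ and the first $p$ entries of $\chi$ is a submersion at $K_0$. The same holds with $\eta$ in place of $\chi$.

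In particular, for the data $d_0$ there are gains arbitrarily close to $K_0$ with $\eta=0$ and $\delta>0$. By (10) and (11),
$$J^*(d_0)=J_{\rm cen}(d_0). \tag{12}$$

Next, the Hessian of $\Phi$ is positive definite on $\{H\mid\eta'=0\}$. Indeed, for such $H$ we have $\chi'=0$, so the Hessian equals $2\sum_j\int\|w_j'\|^2dt$, and $x_j'(0)=0$ for all $j$. If all $w_j'$ vanish, then (9) gives $x_j'=0$, and therefore $Hx_j=0$. The trajectories span $\mathbb R^n$, so $H=0$.

*Step 4: Optimal gains are close to $K_0$.* Let $d^\nu\to d_0$, and suppose that $K^\nu$ is optimal for $d^\nu$. The value $J^*$ is upper semicontinuous in $d$, because a fixed gain in $\mathcal S$ stays in $\mathcal S$ under small changes of the data, with continuous cost. By (12), $J^*(d^\nu)-J_{\rm cen}(d^\nu)\to0$.

Let $\hat x_j^\nu=e^{F_jt}Z_j$ be the full trajectories at $(K^\nu,d^\nu)$, and let $\hat x_j^0$ be those at $(K_0,d_0)$. By (2), $(K^\nu-G_j)\hat x_j^\nu\to0$ in $L_2$. The full trajectories also satisfy an equation of the form (9), whose system matrix converges to a Hurwitz matrix. Hence $\hat x_j^\nu\to\hat x_j^0$ in $L_2$, and by (8) also $K^\nu\hat x_j^\nu\to K_0\hat x_j^0$.

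With $Y^\nu=\sum_j\int\hat x_j^\nu\hat x_j^{\nu\top}dt$, we obtain $Y^\nu\to Y^0>0$ and $K^\nu Y^\nu\to K_0Y^0$. Thus $K^\nu\to K_0$. Taking $d^\nu=d_0$ proves (i), since $K_0\notin\mathcal S$.

*Step 5: Stationarity beyond the boundary of $\mathcal S$.* Now let $p=p_\ell$. By Step 3, we can use local coordinates $(\delta,\eta,\theta)$ for $K$ that depend smoothly on $d$ and vanish at $(K_0,d_0)$. An optimal gain is a stationary point of (10). With $\zeta=\eta/\delta$, stationarity reads
$$\Phi_\delta-\|\zeta\|^2=0,\qquad\Phi_\theta=0,\qquad\Phi_\eta+2\zeta=0, \tag{13}$$
where the partial derivatives are evaluated at $(\delta,\delta\zeta,\theta;d)$.

This system is smooth in $(\delta,\theta,\zeta)$ for both signs of $\delta$. For $d=d_0$ the origin is a solution. The Jacobian there is block triangular, and its diagonal blocks are the positive definite Hessian of Step 3 and $2I$. By the implicit function theorem, for $d$ near $d_0$ the system (13) has exactly one solution $(\delta(d),\theta(d),\zeta(d))$ near the origin, and this solution is continuous in $d$.

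By Step 4, any optimal gain for $d$ near $d_0$ has small $\delta$, $\eta$ and $\theta$. By (11) and the last equation of (13), its $\zeta$ is small as well. It therefore coincides with the solution just found. Hence, near $d_0$, an optimal gain can exist only if $\delta(d)>0$.

On the other hand, (11) shows that $K_\tau$, with $\zeta=0$, solves (13) for $d=d_\tau$. By (C3), $\delta(d_\tau)<0$ for small $\tau>0$. The set of $d$ near $d_0$ with $\delta(d)<0$ is thus open and nonempty, which proves (ii). ∎

It remains to construct critical families for an arbitrary Laplacian spectrum.

**Lemma 8.** Let $r\ge2$. There is a critical family at $\mu_\ell$

(i) of type 1 with one input, if $\ell\in\{1,r\}$;

(ii) of type 2 with one input, if $1<\ell<r$;

(iii) of type 1 with two inputs, for every $\ell$.

*Proof.* Replacing $(\mu_j,K,Q)$ by $(\mu_j/\mu_\ell,\mu_\ell K,\mu_\ell Q)$ changes neither $F_j$ nor $J$. We may therefore assume $\mu_\ell=1$. Let $\kappa\ne1$ be another of the $\mu_j$, and write $h=\mu-1>-1$. In each case we fix $\beta$ first, if it occurs, then a sufficiently small $\epsilon\neq0$, and finally $\tau_0$.

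(i) Use the canonical form of Section III-B, with
$$a(s)+\mu k(s)=s^2+\mu s+\epsilon h-\tau .$$
Take $\epsilon>0$ if $\ell=1$, and $\epsilon<0$ if $\ell=r$. Then (C2) and (C3) hold.

For $\mu\in\{1,\kappa\}$, let $-\sigma$ be the root near $-\mu$. The two vectors $e(-\sigma)$ form a basis. Determine $Q=\operatorname{diag}(q_0,q_1)$ from the two equations $q_0-q_1\sigma^2=a(\sigma)k(-\sigma)$. For $\epsilon=\tau=0$ the right-hand side is $-\sigma^3$, and
$$q_0=\frac{\kappa^2}{\kappa+1},\qquad q_1=\frac{\kappa^2+\kappa+1}{\kappa+1}.$$
Hence $Q>0$ for small $\epsilon$ and $\tau$. Lemma 4(ii) gives (C1).

(ii) Use the canonical form with
$$a(s)+\mu k(s)=s^3+(1+\beta h)s^2+(1+\epsilon h)s+1+(\beta+\epsilon)h+\tau,$$
where $\beta,\epsilon>0$ and $\beta+\epsilon<1$. The coefficients are positive, and the second Hurwitz determinant is $\beta\epsilon h^2-\tau$. This gives (C2). For $h=0$ the polynomial is $(s+1)(s^2+1)+\tau$. Its root near $\mathrm i$ is $\mathrm i+\tau(1+\mathrm i)/4+O(\tau^2)$, which gives (C3).

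For $\mu\in\{\mu_1,1,\mu_r\}$, let $-\sigma$ be the root near $-(1+\beta h)$. These three roots are distinct, so the vectors $e(-\sigma)$ form a basis. Determine $q(s)=q_0+q_1s^2+q_2s^4$ from the three equations $q(\sigma)=a(\sigma)k(-\sigma)$. This polynomial is produced by
$$Q=\begin{pmatrix}q_0&0&2\beta\\0&4\beta-q_1&0\\2\beta&0&q_2\end{pmatrix}.$$

For $\epsilon=\tau=0$ we have $\sigma=1+\beta h$ and $a(\sigma)k(-\sigma)=\beta(\sigma+1-\beta)(\sigma^2+1)^2$. As $\beta\downarrow0$, the interpolation nodes $y=\sigma^2$ tend to $1$. Hence $(q_0+q_1y+q_2y^2)/\beta$ tends to the second order Taylor polynomial of $(\sqrt y+1)(y+1)^2$ at $y=1$, which is $\frac32+3y+\frac72y^2$. Thus
$$\frac1\beta Q\to\begin{pmatrix}3/2&0&2\\0&1&0\\2&0&7/2\end{pmatrix}>0 .$$
So $Q>0$ if $\beta$, and then $\epsilon$ and $\tau$, are small. Lemma 4(ii) gives (C1).

(iii) Take $B=I_2$, $0<\beta<1$, $\epsilon>0$, and
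$$A=\begin{pmatrix}\beta-1&-\epsilon\\1&\tau\end{pmatrix},\quad K_\tau=\begin{pmatrix}-\beta&\epsilon\\-1&0\end{pmatrix},\quad A+\mu K_\tau=\begin{pmatrix}-1-\beta h&\epsilon h\\-h&\tau\end{pmatrix}.$$
For $\tau=0$ the trace is negative and the determinant is $\epsilon h^2$. For $h=0$ the eigenvalues are $-1$ and $\tau$. This gives (C2) and (C3).

Let $v_0=(1,0)^\top$ and $\sigma_0=1$. Put $h=\kappa-1$ and $\sigma=1+\beta h$. Let $(-\sigma_1,v_1)$ be the eigenpair of $A+\kappa K_\tau$ that continues $(-\sigma,(1,h/\sigma)^\top)$ from $\epsilon=\tau=0$. For symmetric $R$, define $Q$ by
$$Qv_\alpha=(A^\top-\sigma_\alpha I)RK_\tau v_\alpha,\qquad\alpha=0,1 .$$
This matrix is symmetric if and only if $v_1^\top Qv_0-v_0^\top Qv_1=0$. That is one homogeneous linear equation for $R$, with coefficients continuous in $(\epsilon,\tau)$.

For $\epsilon=\tau=0$ the equation reads $(h/\sigma)(y_2-\beta\sigma y_1)=0$, where $y=R(\beta,1)^\top$. It is nontrivial, and it is solved by
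$$R_0=\operatorname{diag}(1/\beta,\ \beta\sigma),\qquad\text{with}\qquad Q=\begin{pmatrix}2-\beta-\beta\sigma&\beta\sigma\\\beta\sigma&\beta^2\sigma^2\end{pmatrix}.$$
Fix $\beta$ so small that $\beta(1+\sigma)<1$. Then this $Q$ is positive definite. For small $\epsilon$ and $\tau$, let $R$ be the orthogonal projection of $R_0$ onto the hyperplane of solutions. By continuity, $R>0$ and $Q>0$. Lemma 4(i) gives (C1). ∎

### C. Solution of Problem 1

The following theorem is our main result.

**Theorem 9.** Assume that the graph is connected and not complete, and let $n^*$ be given by (4). The following statements are equivalent.

(i) $n\le n^*$.

(ii) Every agent of size $(n,m)$ has exactly one optimal gain for almost all $x_0$.

(iii) Every agent of size $(n,m)$ has an optimal gain for a dense set of $x_0$.

Moreover, if $n>n^*$, then no optimal gain exists on a nonempty open set of data $(A,B,Q,R,x_0)$ with $Q>0$.

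*Proof.* By Lemma 5, (i) implies (ii), and (ii) implies (iii). It remains to prove the last assertion, which also shows that (iii) implies (i).

Let $n>n^*$. If $m\ge2$, then $n\ge p_\ell+1$ for some $\ell$, and we use the family of Lemma 8(iii). If $m=1$, then either $n\ge p_\ell+1$ for some $\ell\in\{1,r\}$, or $n\ge2(p_\ell+1)$ for some $1<\ell<r$. We then use the family of Lemma 8(i) or Lemma 8(ii), respectively. In all cases Lemma 7(ii) applies. ∎

**Remark 10.** For a connected bipartite graph, $L$ is similar to an irreducible nonnegative matrix, so $\lambda_N$ is simple. Hence $n^*=1$ for all trees and rectangular grids with $N\ge3$. On these graphs, existence already fails for second order agents with one input. Since the failure set is open, it contains controllable agents.

Odd cycles with $N\ge5$ have $n^*=2$, and the Petersen graph has $n^*=4$. The pentagonal prism has multiplicities $2,1,2,2,2$, so that $n^*=2$ for one input and $n^*=1$ for more inputs.

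Part (b) of Problem 1 is answered by the next theorem.

**Theorem 11.** Assume that the graph is connected. Every agent of size $(n,m)$ has an optimal gain for every $x_0$ if and only if the graph is complete, or $n=1$ and $\lambda_N\le2\lambda_2$.

*Proof.* For a complete graph, $G_1$ is optimal. For a non-complete graph and $n\ge2$, Lemmas 7(i) and 8(i) give a counterexample. So let $n=1$, and put $b=BR^{-1}B^\top$. If $b=0$, then $K=0$ is optimal.

Let $b>0$. Among the gains with $BK=-k$, the least value of $K^\top RK$ is $k^2/b$. The problem is thus to minimize
$$\sum_j\|Z_j\|^2\,\frac{\mu_jQ+\mu_j^2k^2/b}{2(\mu_jk-A)}\qquad\text{over}\qquad k>k_{\min}:=\max_jA/\mu_j. \tag{14}$$
On $(A/\mu_j,\infty)$, the $j$th fraction strictly decreases up to
$$k_j=\big(A+\sqrt{A^2+\mu_jbQ}\big)/\mu_j$$
and strictly increases afterwards.

(if) If $A<0$, then $k_j\ge0>k_{\min}$. If $A\ge0$, detectability gives $Q>0$, so $k_j>2A/\mu_j\ge A/\mu_1=k_{\min}$. In both cases, a minimizer of (14) over $[\min_jk_j,\max_jk_j]$ is optimal.

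(only if) Let $\mu_r>2\mu_1$. Take $A=b=1$, and $Q>0$ so small that $k_r<1/\mu_1$. If $Z_r$ is the only nonzero $Z_j$, then (14) is strictly increasing on $(k_{\min},\infty)$ and has no minimum. ∎

### D. Nonexistence for almost all initial states

Scalar single integrators have an optimal gain [3], [4]. For single integrators of high dimension, the opposite can hold for almost all initial states. The proof uses a spare state direction as controller memory. Lowering a cost by activating an unused state is a familiar device in LQG control, see [12].

**Theorem 12.** Assume that the graph is connected and not complete, and let $n=m>N$. Consider the agent
$$A=0,\qquad B=R=I_n,\qquad Q=\operatorname{diag}(4,1,\dots,1).$$
Suppose that $\bar x_{20},\dots,\bar x_{N0}$ are linearly independent, and that the first entries of $\bar x_{20}$ and $\bar x_{N0}$ are nonzero. Then no optimal gain exists. In particular, none exists for almost all $x_0$.

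*Proof.* Here $\mathcal S$ is the set of Hurwitz matrices. Write $z_i=\bar x_{i0}$ and $\phi_i(t)=e^{Kt}z_i$. After rescaling time in each term, (1) becomes
$$J(K)=\sum_{i=2}^NI_i(\phi_i),\qquad I_i(\phi)=\int_0^\infty\phi^\top Q\phi+\lambda_i\|\dot\phi\|^2dt .$$
Since $n>N$, there is a unit vector $f$ orthogonal to all $z_i$ and to the first coordinate vector $e_1$. Then $Qf=f$, and $\mathcal V=f^\perp$ is $Q$-invariant. Suppose that $K$ is optimal.

Let $T=I-\frac12ff^\top$. The gain $TKT^{-1}$ has trajectories $T\phi_i$. Its cost is strictly smaller than $J(K)$ unless all $f^\top\phi_i$ vanish. Hence the span of the trajectories, which is $K$-invariant, lies in $\mathcal V$. Let $K_0:\mathcal V\to\mathcal V$ equal $K$ on this span and $-I$ on its orthogonal complement in $\mathcal V$. Then $K_0$ is Hurwitz and $\phi_i=e^{K_0t}z_i$.

Fix $i$, $\nu>0$ and $b\in\mathcal V$. Extend $K_0$ to a Hurwitz map $K_1$ on $\mathbb R^n$ by $K_1f=-\nu f+(K_0+\nu I)b$. Then
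$$e^{K_1t}f=e^{-\nu t}f+\psi(t),\qquad\psi(t):=(e^{K_0t}-e^{-\nu t}I)b .$$
Choose $h$ with $h^\top z_i=1$ and $h^\top z_k=0$ for $k\ne i$. For $\theta>0$, define the invertible map
$$T_\theta(x+yf)=x+\theta(y-h^\top x)f\qquad(x\in\mathcal V,\ y\in\mathbb R).$$
It maps $z_i+f$ to $z_i$ and fixes the other $z_k$. As $\theta\downarrow0$, the trajectories of the gain $T_\theta K_1T_\theta^{-1}\in\mathcal S$ tend to $\phi_i+\psi$ and to $\phi_k$, $k\neq i$. The convergence holds in $L_2$, together with the derivatives. Optimality of $K$ therefore implies $I_i(\phi_i+\psi)\ge I_i(\phi_i)$.

Since $\psi$ is linear in $b$ and $\psi(0)=0$, integration by parts gives
$$\int_0^\infty\psi^\top g\,dt=0,\qquad g:=Q\phi_i-\lambda_i\ddot\phi_i .$$
Thus $\int_0^\infty e^{-\nu t}b^\top g\,dt$ does not depend on $\nu$. Letting $\nu\to\infty$ shows that it is zero. As $g$ takes values in $\mathcal V$ and $b\in\mathcal V$ is arbitrary, $g=0$. Since $\phi_i$ decays,
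$$\phi_i(t)=e^{-2t/\sqrt{\lambda_i}}\,e_1e_1^\top z_i+e^{-t/\sqrt{\lambda_i}}\,(I-e_1e_1^\top)z_i .$$
Comparing exponents in $\dot\phi_i=K\phi_i$ gives $Ke_1=-2\lambda_i^{-1/2}e_1$ for both $i=2$ and $i=N$. This contradicts $\lambda_2<\lambda_N$. ∎

**Remark 13.** For agents with $A=0$, the dimension bound in Theorem 12 cannot be lowered by more than one. Indeed, if $n\le N-1$, then $Z$ has rank $n$ for almost all $x_0$, and Lemma 3(i) bounds every minimizing sequence. The matrices $F_j$ are positive multiples of each other. By the proof of Lemma 3(ii), a limit point outside $\mathcal S$ would therefore give $\xi^*Z=0$ for some $\xi\ne0$. Hence an optimal gain exists.

### E. Absence of a closed form

For scalar agents, the matrices $G_j$ require only square roots. The optimal distributed gain is algebraically much more complicated. We show this by Galois theory, as was done for geometric optimization problems in [13].

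**Theorem 14.** Let $r\ge3$, and consider the scalar agent $A=B=Q=R=1$. On no nonempty open set of initial states is the optimal gain given by a formula that starts from constants and the entries of $x_0$ and uses finitely many arithmetic operations, radicals, and stabilizing solutions of algebraic Riccati equations of order less than $2r$.

*Proof.* Put $X_j=\|Z_j\|^2$. Differentiating (14) shows that $k=-K$ is a root of
$$f=\sum_jX_jf_j,\qquad f_j(k)=\mu_j^2(\mu_jk^2-2k-1)\prod_{i\ne j}(\mu_ik-1)^2 .$$
The $f_j$ have degree $2r$. We have $f_j(1/\mu_j)\ne0$, and no two of the quadratics $\mu_jk^2-2k-1$ share a root. Hence $(f_1:\dots:f_r)$ defines a map $\mathbb P^1\to\mathbb P^{r-1}$ without base points. Since $r\ge3$, the only preimage of the $j$th coordinate point is $1/\mu_j$.

Let $\gamma$ be the degree of the induced map onto the normalization of the image. This map is totally ramified at the $r$ points $1/\mu_j$. The Riemann–Hurwitz formula gives $2\gamma-2\ge r(\gamma-1)$, so $\gamma=1$. The image is thus an irreducible curve of degree $2r$, and it spans $\mathbb P^{r-1}$.

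We use the uniform position theorem [15, Ch. III, §1], [16]. It states that, for an irreducible complex curve spanning a projective space of dimension at least two, the Galois group of the generic hyperplane section is the full symmetric group. Consequently, $f$ has Galois group $S_{2r}$ over $\mathbb C(X_1,\dots,X_r)$.

Now consider a formula as in the statement. After shrinking the open set, all its intermediate quantities are analytic functions. The entries of $x_0$ are obtained from the $X_j$ by adjoining algebraically independent elements, which does not change the group, and square roots. The stabilizing solution of a Riccati equation of order $d$ is rational in the coefficients and in the eigenvalues of its Hamiltonian matrix. The squares of these eigenvalues are the roots of a polynomial of degree $d$.

A root of $f$ would therefore lie at the top of a tower of Galois extensions, each with a group that is abelian or has order at most $(2r-1)!$. At each step, the Galois group of $f$ is replaced by a normal subgroup whose quotient is a quotient of the group of that step. The alternating group $A_{2r}$ is simple, nonabelian, and of order greater than $(2r-1)!$. So the Galois group of $f$ still contains $A_{2r}$ after every step. Then $f$ remains irreducible, a contradiction. ∎

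## V. Illustrative Example

We take the oscillator dynamics used in [1], with different weights:
$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad Q=\begin{pmatrix}47&0\\0&83\end{pmatrix},\qquad R=9 .$$
The graph is the path on three nodes, so $\mu_1=1$ and $\mu_2=3$. Let the initial states of the agents be $(2,-6)^\top$, $(-2,10)^\top$ and $(0,-4)^\top$. Then $Z_1=\sqrt2\,(1,-1)^\top$ and $Z_2=\sqrt6\,(1,-5)^\top$.

For the gain $K_0=\frac13(1,\,-5)$, the characteristic polynomials of $F_1$ and $F_2$ are $(s+1)(s+\frac23)$ and $s(s+5)$. After dividing the cost by $9$, we have
$$a(s)=s^2+1,\qquad k(s)=\frac{5s-1}{3},\qquad q(s)=\frac{47-83s^2}{9}.$$
The condition of Lemma 4(ii) holds at $\sigma=1$, where both sides equal $-4$, and at $\sigma=5$, where both equal $-676/3$. Thus $K_0$ generates the centralized optimal trajectories, and
$$J_{\rm cen}=2\cdot83+6\cdot1245=7636 .$$

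For $\delta>0$, the gain $K_\delta=K_0-\frac\delta3(5,\,1)$ achieves consensus. It moves the zero eigenvalue of $F_2$ to $-\delta$ and leaves the trajectory from $Z_2$ unchanged. Hence $J(K_\delta)\to7636$ as $\delta\downarrow0$, and $J^*=7636$.

By (2), a gain attaining this value must agree with $K_0$ on $Z_1$ and $Z_2$. It must therefore equal $K_0$, which does not achieve consensus. The suboptimal problem of [1] is thus solvable for every bound $\gamma>7636$, while the optimal problem has no solution.

## VI. Conclusion

We have determined the graphs and agent dimensions for which the distributed LQ problem, with a common static gain and a given initial state, is solvable for all stabilizable and detectable agents. On non-complete graphs, solvability for almost all initial states is decided by the multiplicities of the Laplacian eigenvalues. Above the resulting threshold, there are instances without a solution that remain so under all small perturbations of the agent and the initial state. On graphs with at least three distinct nonzero eigenvalues, even a scalar optimal gain need not be expressible by radicals and low order Riccati equations.

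These results show that, for general agents and graphs, a reformulation such as the suboptimal problem of [1] is necessary. Our classification concerns all agents of a given size at once. It does not provide an existence test for an individual instance above the threshold.
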